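# A Dummy Variable Reduces the Nestled Ball Principle to the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation method for linear inequalities generates a sequence of shrinking balls. Suppose that the initial ball contains a feasible point whenever one exists. Drezner's nestled ball principle states that the system is then infeasible if a later ball lies in the interior of the initial one. We prove the principle by adding a variable which appears in no constraint and using the triangle inequality once. The proof also covers over-relaxed steps and compound constraints.

## Introduction

In this paper we give a simple proof of the nestled ball principle of Drezner [2, Theorem 3; see also 3], a stopping rule for the relaxation method [1,8]. The proof in [2] restarts the method with smaller and smaller radii and passes to a limit. The shortest earlier argument known to us is a quadratic estimate from the work on subgradient methods [6,7]. Our proof needs neither the limit nor that estimate. We describe the method and two of its variants, prove the principle, and compare the proofs.

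## The Relaxation Method and Its Balls

We look for a point $x$ in $n$-dimensional Euclidean space satisfying

$$a_i^T x \le b_i \quad \text{for } i=1,\dots,m, \tag{1}$$

where the constraints are scaled so that $\|a_i\|=1$. The method runs as follows.

Step 1: Take a center $x^{(0)}$ and a radius $R_0\ge 0$, and put $k=0$.

Step 2: If $x^{(k)}$ is feasible, stop. Otherwise select a violated constraint $a^Tx\le b$ and put $\theta=a^Tx^{(k)}-b>0$.

Step 3: Put

$$x^{(k+1)}=x^{(k)}-\theta a, \qquad R_{k+1}^2=R_k^2-\theta^2 . \tag{2}$$

Step 4: If $R_{k+1}^2<0$, stop. Otherwise increase $k$ by one and return to Step 2.

In [2] the most violated constraint is selected, but any selection will do here. The $k$'th ball is the set of points $x$ with $\|x-x^{(k)}\|^2\le R_k^2$. It is empty if $R_k^2<0$.

The following classical property [1,8] is the starting point of the earlier proofs as well as ours. It holds for any number of variables.

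**Theorem 1:**

A feasible point which lies in the initial ball lies in every later ball.

**Proof:**

If $y$ is feasible, then $a^T(x^{(k)}-y)\ge\theta$, so

$$\|x^{(k+1)}-y\|^2=\|x^{(k)}-y\|^2-2\theta\,a^T(x^{(k)}-y)+\theta^2\le\|x^{(k)}-y\|^2-\theta^2. \tag{3}$$

By (2), if $y$ is in one ball, then it is in the next. ∎

## Two Variants of the Step

Two other steps are used in [2]. A reader interested only in the basic method may skip this section.

*Over-Relaxed Steps*

For $-1<\alpha<1$, formula (2) may be replaced by

$$x^{(k+1)}=x^{(k)}-(1+\alpha)\theta a, \qquad R_{k+1}^2=R_k^2-(1-\alpha^2)\theta^2 . \tag{4}$$

Expanding as in (3), the squared distance to a feasible point drops by at least

$$2(1+\alpha)\theta^2-(1+\alpha)^2\theta^2=(1-\alpha^2)\theta^2 .$$

Theorem 1 therefore holds for these steps too.

*Compound Constraints*

A compound constraint, or surrogate cut [4], is a normalized nonnegative combination of the given constraints. A compound step is an ordinary step taken on such a constraint. Appending to (1) the compound constraints used up to a given iteration does not change the feasible set. Since Step 2 allows any violated constraint, these steps are already covered.

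## The Nestled Ball Principle

Consider an iteration $k$ with $R_k^2\ge0$, reached by any of the steps above. Write $R=R_0$, $r=R_k\ge 0$, and $d=\|x^{(k)}-x^{(0)}\|$.

**Theorem 2:**

If $R>r+d$, then the initial ball contains no feasible point. If, in addition, the initial ball was chosen to contain a feasible point whenever one exists, then (1) is infeasible.

**Proof:**

Suppose that $y$ is a feasible point in the initial ball. Add a variable $x_{n+1}$ with coefficient zero in every constraint, and start it at zero. No residual changes and no step moves the new variable. The same steps therefore form a run of the method in $n+1$ variables, with centers $(x^{(j)},0)$ and the same radii.

The point $p=(y,h)$ is feasible for every $h$. Increase $h$ from zero until $p$ is on the boundary of the initial ball of this run. By Theorem 1, applied in $n+1$ variables, $p$ lies in the $k$'th ball. Hence

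$$R=\|p-(x^{(0)},0)\|\le\|p-(x^{(k)},0)\|+d\le r+d,$$

contrary to the hypothesis. ∎

The second sentence of Theorem 2 is Theorem 3 of [2]. Its condition on the initial ball is the standing assumption of that paper. There it is met by circumscribing the box given by bounds on the variables or, for integer data, by using Khachian's radius [5].

## Further Remarks

*The Role of the Extra Variable*

Containment of the feasible points in $n$ dimensions would not be enough by itself. The intervals $[-1,1]$ and $[-\frac12,\frac12]$ are strictly nested, yet both contain the feasible set $\{0\}$. The relaxation balls are special because their formulas do not involve $n$, so they also retain the feasible points in $n+1$ dimensions. There the feasible set is a union of lines, and a line which meets a ball must meet its boundary.

*The Two-Sided Test*

The triangle in the proof also gives $d\le R+r$. The conclusions of Theorem 2 thus hold whenever $|R-d|>r$.

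*The Case of Equality*

The hypothesis cannot be weakened to $R\ge r+d$. For the single constraint $x\ge1$, with $x^{(0)}=0$ and $R=1$, one step of (2) gives $r=0$ and $d=1$. The point $x=1$ is feasible and lies in the initial ball.

## Comparison with Earlier Proofs

All three proofs rest on the one-step property (3). They differ in what comes after it.

Drezner [2] observes that the centers do not depend on the initial radius. Repeated restarts lead to the recursion $r_{j+1}^2=(r_j+d)^2-(R^2-r^2)$ with $r_0=r$. Either some squared radius is negative, or the sequence decreases to a limit. In the second case, solving for the limit shows that it exceeds $r$, a contradiction. The idea of repeating the same run in a modified setting is his. We change the dimension once, where he changes the radius infinitely often.

The shorter argument takes a feasible $y$ with $t=\|y-x^{(0)}\|\le R$. It sums (3) over the iterations and uses the bound $\|y-x^{(k)}\|^2\ge(t-d)^2$ to obtain

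$$R^2-r^2\le t^2-\|y-x^{(k)}\|^2\le t^2-(t-d)^2=2td-d^2\le 2Rd-d^2. \tag{5}$$

Completing the square gives $(R-d)^2\le r^2$, and taking roots gives $R\le r+d$. We associate this form of the test with Kiwiel [6] and this argument with Kiwiel, Larsson and Lindberg [7]. These attributions are from memory, and we have not consulted the texts of [3], [6] or [7].

Argument (5) is already short, but it must keep track of how much the squared distance to $y$ has dropped and then eliminate the unknown $t$. The dummy variable makes $t$ equal to $R$ from the outset. The chain (5) and the completion of the square then disappear, and the only consequence of (3) that we need is that feasible points stay in the balls.

Lifting a point of a ball onto a sphere by one extra coordinate is a familiar device elsewhere, for example in inner product search [9]. We know of no earlier use of it for the nestled ball principle.
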